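# An elementary analysis of deep Cox regression with interval-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Du, Wu, Tong and Zhao (2024) fit the partially linear Cox model to interval-censored data with a sparse neural network and a monotone spline. Their main result is that the network converges at a nearly minimax rate and that the regression coefficient is estimated efficiently. We give an elementary analysis based on one exact identity for the likelihood ratio and one uniform inequality. It needs no preliminary consistency proof, chaining, peeling or Donsker class, and it allows the fitted functions to be unbounded. The rate theorem is recovered in full, under the conditions used in its original proof. The efficiency theorem cannot be proved as printed, because we construct a counterexample. Under some added regularity, we prove it from the score condition asserted in the original proof and show that this condition is necessary. We also show how a linear output layer enforces the condition.

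**MSC2020 subject classifications:** Primary 62N02, 62G20; secondary 62G08.

**Keywords and phrases:** Deep neural network, interval censoring, offset inequality, partially linear Cox model, semiparametric efficiency.

## 1. Introduction

When subjects are examined only at scheduled visits, the time of an event is known only to lie before, between or after those visits. Such interval-censored data have no partial likelihood, so the baseline hazard must be estimated together with the covariate effects. For the Cox model, Huang [5] established efficiency of maximum likelihood with one examination per subject, and Zhang et al. [17] treated two examinations using monotone splines.

To accommodate nonlinear effects, Zhong et al. [18] combined a deep neural network (DNN) with the model
$$
\Lambda(t\mid Z,X)=\Lambda_0(t)\exp\{\theta_0'Z+g_0(X)\} \tag{1}
$$
under right censoring. Du et al. [3] studied (1) under case II interval censoring. Their Theorem 3.1 gives the rate for $g_0$, and their Theorem 3.4 asserts asymptotic normality and efficiency for $\theta_0$. Zhou et al. [19] state parallel results, and Yuan et al. [16] consider transformation models.

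The argument in [3] first proves consistency. It then uses a bracketing entropy integral, a maximal inequality and a general rate theorem, followed by further empirical process arguments for the scores. The recent rate proof of Wu and Zhou [14] for current status data also uses an entropy integral and peeling, and it keeps the fitted probabilities away from zero and one.

Our starting point is that the likelihood ratio of one observation is exactly
$$
1+Q'\Delta,
$$
where $Q$ is the score at the truth and $\Delta$ is a bounded transform of the estimation error. The log likelihood ratio is therefore a centred linear term minus a nonnegative term. A single inequality compares the two and gives the rate. The same inequality linearizes the score equations.

Some qualifications are needed about the strength of the results. For the rate, we make explicit the approximation and identifiability requirements that the proof in [3] uses. **For efficiency we do not prove the printed statement, because it is false.** Theorem 3.2 below refutes it for every network architecture that is allowed in [3] and has the approximation power used there. Theorem 3.4 gives a corrected statement. Yan et al. [15] had already pointed out that score equations for networks need justification, and Gu et al. [4] control nuisance bias in the partially linear model by a different estimator.

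Several ideas are borrowed. The uniform inequality is the offset symmetrization argument of Liang et al. [6]. Measuring error on the probability scale follows the Hellinger approach to likelihoods, as in Wong and Shen [13]. Replacing a score equation by feasible directions in a convex set follows Shen [11] and Nickl [8]; see also Ballarin et al. [1]. Adding directions in order to solve a score equation is the idea of targeted likelihood [12]. The counterexample adapts the bias phenomenon of Rice [9] and is related to the impossibility result of Bickel and Ritov [2].

Section 2 sets up the likelihood and the estimator, Section 3 states the results, and Section 4 discusses them. The regularity conditions and complete proofs follow in the Supplementary material.

## 2. Methodology

### 2.1. Likelihood function

Let the failure time $T$ follow (1), with $Z\in\mathbb R^p$ and $X\in[0,1]^r$. The examination times $U<V$ are independent of $T$ given $(Z,X)$. Put $W=(U,V,Z,X)$, and let $\delta_1,\delta_2,\delta_3$ indicate $T\le U$, $U<T\le V$ and $T>V$. We observe $n$ independent copies of $O=(\delta_1,\delta_2,\delta_3,W)$, with law $P$ and empirical measure $\mathbb P_n$.

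Write $\phi_0=\log\Lambda_0$. For $\tau=(\theta,g,\phi)$ define
$$
\eta_\tau=[\theta,g,\phi]:=\big(\theta'Z+g(X)+\phi(U),\ \theta'Z+g(X)+\phi(V)\big)',
$$
and let $\eta_0$ be its value at $\tau_0=(\theta_0,g_0,\phi_0)$. With $F(t)=1-\exp(-e^t)$, one observation has likelihood
$$
L(\eta)=\delta_3+(\delta_1-\delta_2)F(\eta_1)+(\delta_2-\delta_3)F(\eta_2).
$$
Set $\ell=\log L$, $l_n(\tau)=n\mathbb P_n\ell(\eta_\tau)$ and
$$
Q=\nabla\ell(\eta_0),\qquad \Delta_{\tau j}=\frac{F(\eta_{\tau j})-F(\eta_{0j})}{F'(\eta_{0j})},\quad j=1,2.
$$
Because $L$ is affine in $F(\eta_1)$ and $F(\eta_2)$,
$$
L(\eta_\tau)/L(\eta_0)=1+Q'\Delta_\tau. \tag{2}
$$

### 2.2. DNN-based estimation procedure

Let $B_1,\dots,B_{q_n}$ be the B-splines of fixed order $m$ on the observation window $[t_0,t_1]$. Here $q_n\asymp n^\nu$ with $0<\nu<1/2$, and the knot spacings are $O(1/q_n)$. Put
$$
\mathcal M_n=\Big\{\sum_j\beta_jB_j:\ \beta_1\le\dots\le\beta_{q_n}\Big\}.
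$$
This convex cone contains all constants. It also contains the function $t=\sum_jt_j^*B_j(t)$, where the $t_j^*$ are the usual knot averages.

Let $\mathcal G$ consist of the ReLU networks with $K$ hidden layers of widths $p_1,\dots,p_K$, all parameters in $[-1,1]$, at most $s$ nonzero parameters after the first layer, and supremum norm at most $D$. We allow $D=\infty$, which is the choice in the definition of the estimator in [3].

That estimator, $\hat\tau=(\hat\theta,\hat g,\hat\phi)$, maximizes $l_n$ over $\mathcal T_n=\Theta\times\mathcal G\times\mathcal M_n$. More generally, we call a measurable $\hat\tau\in\mathcal T_n$ a *near-maximizer* if $l_n(\hat\tau)\ge\sup_{\mathcal T_n}l_n-1$. We abbreviate $\eta_{\hat\tau}$ and $\Delta_{\hat\tau}$ to $\hat\eta$ and $\hat\Delta$.

## 3. Asymptotic properties

Let $\mathcal H$ be the class of compositions $g^{(q)}\circ\dots\circ g^{(0)}$ in which each coordinate of $g^{(i)}$ depends on $\tilde d_i$ variables and lies in a Hölder ball of order $\alpha_i$ and radius $M$. Let $\mu\ge1$ be the smoothness of $\phi_0$. Put $\tilde\alpha_i=\alpha_i\prod_{k>i}\min(\alpha_k,1)$ and
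$$
\gamma_n=\max_i n^{-\tilde\alpha_i/(2\tilde\alpha_i+\tilde d_i)},\qquad
\epsilon_n=\gamma_n\log^2n+q_n^{-\mu}+\Big(\frac{q_n\log n}{n}\Big)^{1/2}.
$$
We write $\|\cdot\|$ for the $L^2(P)$ norm.

Conditions (C1)–(C7) of [3] are listed in the Supplementary material. Two further conditions are used in the proofs of [3], although they are not in that list.

**(A1)** We have $m\ge\mu+2$, and some $g_n\in\mathcal G$ satisfies $\|g_n-g_0\|_\infty=O(\gamma_n\log^2n)$.

**(A2)** If $[\vartheta,h,a]=0$ almost surely for $\vartheta\in\mathbb R^p$ and measurable $h,a$, then $\vartheta=0$ and $h(X)$ is almost surely constant.

Condition (A1) excludes networks that are too small; (C1) alone permits $s=1$. As in [3], it is supplied by the proof of Theorem 1 of Schmidt-Hieber [10]. That proof gives $\|g_n-g_0\|_\infty=O(\gamma_n)$ under (C1) if $K\ge C_{\mathcal H}\log n$, $s\asymp n\gamma_n^2\log n$ and $D\ge\max(M,1)$, where $C_{\mathcal H}$ depends only on $\mathcal H$.

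Condition (A2) is identifiability of the additive decomposition, and [3] uses a quantitative form of it. It fails, for example, if subjects with $X_1\le1/2$ and those with $X_1>1/2$ are examined in disjoint time windows.

**Theorem 3.1.** *Assume (C1)–(C5), (C7), (A1) and (A2), and let $\hat\tau$ be a near-maximizer. Fix $\bar M\ge2\|g_0\|_\infty+1$. Obtain $\check g$ by clipping $\hat g$ to within $\bar M$ of a median of $\hat g(X)$ and centring so that $P\check g(X)=0$. Then*
$$
|\hat\theta-\theta_0|+\|\check g-g_0\|_{L^2([0,1]^r)}=O_p(\epsilon_n).
$$

The proof in [3] takes $q_n\le s$ and $q_n^{-\mu}=O(\gamma_n\log^2n)$. Then $\epsilon_n=O(\gamma_n\log^2n)$, and we recover [3, Theorem 3.1]. If $D$ is finite, the choice $\bar M\ge2D$ removes the clipping.

**Theorem 3.2.** *Let $p=r=1$ and $\Theta=[-1,1]$. Let $\mathcal H$ be the Lipschitz ball of radius $12$, so that $\gamma_n=n^{-1/3}$ and $n\gamma_n^4\to0$. Take any sieves satisfying (C1), and (A1) for each $g_0\in\mathcal H$, and any sequence of near-maximizers. There is a fixed distribution satisfying (C2)–(C7) and (A2), with $\theta_0=0$ and positive efficient information, under which $\sqrt n(\hat\theta-\theta_0)$ is not bounded in probability.*

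Thus [3, Theorem 3.4] needs a further hypothesis. To state it, let $\rho$ be the average of the marginal densities of $U$ and $V$, and define
$$
J=E(QQ'\mid W),\qquad \langle\zeta,\chi\rangle=P(\zeta'J\chi).
$$

**Theorem 3.3.** *Assume (C2)–(C5), (C7) and (A2). For each coordinate vector $\mathbf e_k\in\mathbb R^p$ there are unique square-integrable $h_k^*,a_k^*$, with $Ph_k^*=0$, such that*
$$
\zeta_k^*=[\mathbf e_k,-h_k^*,-a_k^*]\quad\text{satisfies}\quad\langle\zeta_k^*,[0,h,a]\rangle=0
$$
*for all square-integrable $h,a$. Hence the efficient score is $\ell^*=(Q'\zeta_k^*)_{k\le p}$. The information $I=P\ell^*\ell^{*\prime}$ is nonsingular. If $\rho>0$ on $[t_0,t_1]$, then $h^*$ is bounded and $a^*$ is Lipschitz.*

Write $S(\zeta)=\mathbb P_n\zeta'\nabla\ell(\hat\eta)$ for the fitted score in direction $\zeta$. Put $S_g(h)=S([0,h,0])$, taken coordinatewise for vector-valued $h$. Consider the following conditions.

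**(A3)** The point $\theta_0$ is interior to $\Theta$, $\rho>0$ on $[t_0,t_1]$, the knot spacings are of exact order $1/q_n$, $n\epsilon_n^4\to0$, and $\sqrt n\,\epsilon_n/q_n\to0$.

**(E)** There are nonrandom, uniformly bounded $h_n$ such that $\sqrt n\,\epsilon_n\|h_n-h^*\|\to0$ and $S_g(h_n)=o_p(n^{-1/2})$.

**Theorem 3.4.** *Assume (C1)–(C5), (C7) and (A1)–(A3), and let $\hat\tau$ maximize $l_n$ over $\mathcal T_n$. Then*
$$
I(\hat\theta-\theta_0)=\mathbb P_n\ell^*+S_g(h^*)+o_p(n^{-1/2}). \tag{3}
$$
*The representation $\hat\theta-\theta_0=I^{-1}\mathbb P_n\ell^*+o_p(n^{-1/2})$ holds if and only if (E) holds. In that case $\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,I^{-1})$.*

The interior point and the two limits in (A3) are also used in [3]. Since $\gamma_n$ is a power of $n$, both limits follow from $n\gamma_n^4\to0$ when $1/4<\nu<1/2$. The conditions on $\rho$ and on the knots are our additions. They let us prove that $a^*$ is approximable and deal with the monotonicity constraint, two points that [3] takes for granted.

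Both parts of (E) are asserted in the proof of [3, Theorem 3.4]. The first requires some regularity of $h^*$, which (C1)–(C7) do not provide. The second is deduced there from the claim that $S_g(h)=0$ for every bounded network $h$ in the sieve. That claim fails: a small network can vanish at all but one $X_i$, and the score of a left- or right-censored observation is never zero. A linear output layer restores the equation in the directions that matter.

**Corollary 3.1.** *Replace $\mathcal G$ by $\mathcal G+\mathcal L_n$, where $\mathcal L_n$ is a nonrandom linear space of functions of $X$ of dimension $d_n$, and add $(d_n\log n/n)^{1/2}$ to $\epsilon_n$. Theorems 3.1 and 3.4 remain valid. In Theorem 3.4, $\hat\theta$ is asymptotically normal and efficient as soon as some uniformly bounded $h_n\in\mathcal L_n^p$ satisfy $\sqrt n\,\epsilon_n\|h_n-h^*\|\to0$.*

For example, suppose that $n\gamma_n^4\to0$, $1/4<\nu<1/2$, and $h^*$ is Hölder of order $\alpha^*>r/2$. Take piecewise polynomials of degree $\lfloor\alpha^*\rfloor$ on a regular grid, with $d_n\asymp n^{r/(2\alpha^*+r)}$. Then $\epsilon_n$ and $\|h_n-h^*\|$ are both $o(n^{-1/4})$, so all the required limits hold.

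## 4. Concluding remarks

Two features keep the argument short. First, $\Delta_\tau$ is bounded even when the network and the spline are not, so no localization is needed. Second, when $n\epsilon_n^4\to0$, an error of order $\epsilon_n^2$ is negligible in the score equations. The inequality that gives the rate therefore also replaces the Donsker arguments.

The function $h^*$ in our counterexample is continuous but rough. We have not determined whether (E) holds for the unmodified sparse network when $h^*$ is smooth; this is a version of the question raised in [15]. The minimax lower bound [3, Theorem 3.2] does not involve the estimator and is not revisited here.

## Supplementary material

The conditions of [3] are as follows. We have made the domains in (C2) and (C5) explicit.

**(C1)** $K=O(\log n)$, $s=O(n\gamma_n^2\log n)$, and $n\gamma_n^2\lesssim p_k\lesssim n$ for $1\le k\le K$.

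**(C2)** $\Theta$ is compact. The vector $(Z,X)$ is bounded, with a density bounded away from zero on its support, and the density of $X$ is bounded away from zero on $[0,1]^r$.

**(C3)** $(U,V)$ lies in the triangle $\{t_0\le u,\ u+d_0\le v\le t_1\}$, where $t_0,d_0>0$, and $0<\Lambda_0(t_0)<\Lambda_0(t_1)<\infty$.

**(C4)** On $[t_0,t_1]$, $\phi_0$ has a bounded $\mu$th derivative and a continuous, positive first derivative.

**(C5)** The conditional density $f(u,v\mid Z,X)$ has uniformly bounded partial derivatives in $(u,v)$ on that triangle.

**(C6)** For some $c>0$, $\operatorname{var}(Z\mid U)\succeq cE(ZZ'\mid U)$, and likewise for $V$.

**(C7)** $g_0\in\mathcal H$ and $Pg_0(X)=0$.

Besides the network approximation in (A1), we import one approximation result, which [3] also uses [7, Lemma A1]: if $m\ge\mu+2$, any function satisfying (C4) is within $O(q_n^{-\mu})$ of $\mathcal M_n$ in supremum norm.

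Below, $c$ and $C$ are positive constants independent of $n$, and $\mathbf 1=(1,1)'$. Integration under $P$ holds estimates fixed. Put $\|\xi\|_*=\|\min(1,|\xi|)\|$, which satisfies the triangle inequality.

By the conditions, $\eta_0$ is bounded and $\eta_{02}-\eta_{01}\ge c$. Hence $L(\eta_0)\ge c$, and both $Q$ and $H=\nabla^2\ell(\eta_0)$ are bounded. The three outcome probabilities sum to one, so $E(Q\mid W)=0$ and $E(H\mid W)=-J$. The outcomes $\delta_1=1$ and $\delta_3=1$ alone give $x'Jx\ge c|x|^2$. Since $F$ and $F''$ are bounded and $F'>0$,
$$
|\Delta_\tau|\asymp\min(1,|\eta_\tau-\eta_0|),\qquad
\Delta_\tau=\eta_\tau-\eta_0+O(|\eta_\tau-\eta_0|^2). \tag{4}
$$
Finally, (2) gives
$$
\ell(\eta_\tau)-\ell(\eta_0)=Q'\Delta_\tau-\kappa_\tau,\qquad
\kappa_\tau:=Q'\Delta_\tau-\log(1+Q'\Delta_\tau)\ge c(Q'\Delta_\tau)^2, \tag{5}
$$
where the inequality holds because $Q'\Delta_\tau$ is bounded.

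**Lemma A.1.** *Let $\mathcal E$ be either $\{\Delta_\tau:\tau\in\mathcal T_n\}$ or the set of $[0,0,a]$ with $a$ in the span of the $B_j$ and bounded by a fixed constant. Let $\psi(x)=\psi_n(x,O)$ vanish at $x=0$ and be Lipschitz in $x$ on bounded sets, uniformly in $O$ and $n$. For each fixed $\lambda>0$, uniformly over $\zeta\in\mathcal E$,*
$$
|(\mathbb P_n-P)\psi(\zeta)|\le\lambda\|\zeta\|^2+O_p(\epsilon_n^2).
$$

*Proof of Lemma A.1.* We first count. At most $s$ first-layer units feed the next layer, so a network has at most $(r+2)s$ relevant nonzero parameters among $O(n^2\log n)$ positions. By induction over layers, changing each parameter by at most $x$ changes the output by at most
$$
x(K+1)(r+1)\prod_{k=1}^K(p_k+1)=xe^{O(\log^2n)}.
$$
Rounding the parameters thus gives a $1/n$-net of $\mathcal G$ in supremum norm, of log cardinality $O(s\log^2n)$.

Fix a network in this net and $n$ values $W_i$. The $2n$ numbers $\eta_{\tau j}(W_i)$ are affine in the remaining $p+q_n$ coefficients. Their positions relative to the thresholds $F^{-1}(k/n)$, $0<k<n$, determine all $F(\eta_{\tau j}(W_i))$ to within $1/n$. Now $k$ affine functions on $\mathbb R^d$ have at most $(2k+1)^d$ sign patterns. So at any $n$ points, $\mathcal E$ has a $C/n$-net of size $N$ with
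$$
\log N=O(s\log^2n+q_n\log n)=O(n\epsilon_n^2).
$$
For the second class, use equally spaced thresholds.

Let $\varphi$ range over $0$ and the functions $\pm\psi(\zeta)$, and let $\sigma_i$ be independent random signs. Introducing an independent copy of the sample, applying Jensen's inequality and swapping pairs at random gives
$$
E\sup_\varphi\big\{(\mathbb P_n-P)\varphi-\lambda(\mathbb P_n+P)\varphi^2\big\}
\le\frac2nE\sup_\varphi\sum_{i=1}^n\{\sigma_i\varphi(O_i)-\lambda\varphi(O_i)^2\}.
$$
Passing to the net changes the last sum, call it $\Sigma$, by $O(1)$. Given the data, $Ee^{2\lambda\Sigma}\le1$, because $\cosh x\le e^{x^2/2}$. The expected maximum over the net is therefore at most $\log(2N+1)/(2\lambda)$, and the right side is $O(\epsilon_n^2)$.

The supremum on the left is nonnegative, and $\psi(\zeta)^2\le C|\zeta|^2$. By Markov's inequality, for every fixed $\lambda>0$,
$$
|(\mathbb P_n-P)\psi(\zeta)|\le\lambda(\mathbb P_n+P)|\zeta|^2+O_p(\epsilon_n^2).
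$$
The case $\psi(x)=|x|^2$, $\lambda=1/2$ gives $\mathbb P_n|\zeta|^2\le3\|\zeta\|^2+O_p(\epsilon_n^2)$. Substituting this bound and rescaling $\lambda$ proves the lemma. ∎

**Lemma A.2.** *Let $\tau_n=(\theta_0,g_n,\phi_n)$, where $\phi_n\in\mathcal M_n$ is within $O(q_n^{-\mu})$ of $\phi_0$. If $\hat\tau\in\mathcal T_n$ and $l_n(\hat\tau)\ge l_n(\tau_n)-1$, then*
$$
\|\hat\Delta\|^2+\mathbb P_n|\hat\Delta|^2+\mathbb P_n\kappa_{\hat\tau}=O_p(\epsilon_n^2).
$$

*Proof of Lemma A.2.* We have $|\Delta_{\tau_n}|\le C\epsilon_n$. Hence $\kappa_{\tau_n}\le C\epsilon_n^2$ and $\mathbb P_nQ'\Delta_{\tau_n}=O_p(\epsilon_n/\sqrt n)$. By (5), Lemma A.1 and $PQ'\hat\Delta=0$,
$$
c\,\mathbb P_n(Q'\hat\Delta)^2\le\mathbb P_n\kappa_{\hat\tau}\le\mathbb P_nQ'\hat\Delta+O_p(\epsilon_n^2)\le\lambda\|\hat\Delta\|^2+O_p(\epsilon_n^2).
$$
Since $P(Q'\hat\Delta)^2\ge c\|\hat\Delta\|^2$, the same lemma gives
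$$
\mathbb P_n(Q'\hat\Delta)^2\ge(c-\lambda)\|\hat\Delta\|^2-O_p(\epsilon_n^2).
$$
Taking $\lambda$ small yields $\|\hat\Delta\|^2=O_p(\epsilon_n^2)$. The first display then bounds $\mathbb P_n\kappa_{\hat\tau}$, and Lemma A.1 bounds $\mathbb P_n|\hat\Delta|^2$. ∎

It remains to separate the three components of the error.

**Lemma A.3.** *For any $\vartheta\in\mathbb R^p$ and measurable $h,a$, there is a constant $b$ such that*
$$
\min(1,|\vartheta|)+\|h(X)-b\|_*+\|a(U)+b\|_*+\|a(V)+b\|_*\le C\|[\vartheta,h,a]\|_*.
$$
*The same holds with all truncations at $1$ removed.*

*Proof of Lemma A.3.* Put $Y=(Z,X)$, $\xi(Y)=\vartheta'Z+h(X)$ and $\varepsilon=\|[\vartheta,h,a]\|_*$. Let $R$ equal $U$ or $V$ according to a fair coin, so that $\|\xi(Y)+a(R)\|_*\le\varepsilon$.

By (C5), the density of $R$ given $Y$ is uniformly Lipschitz. We can therefore divide $[t_0,t_1]$ into finitely many intervals $N_j$ so that, for each $Y$, this density is at least $c$ on one of them. Let $j(Y)$ be the first such index, and keep only the indices of positive probability. For each of them,
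$$
c\int_{N_j}E\big[\min\{1,|\xi(Y)+a(t)|^2\};\ j(Y)=j\big]\,dt\le\varepsilon^2.
$$
Taking $y_j=-a(t)$ for a suitable $t\in N_j$ gives $\|\xi(Y)-y_{j(Y)}\|_*\le C\varepsilon$.

Let $\tilde Y$ and $\bar Y=(\bar Z,X)$ be conditionally independent copies of $Y$ given $R$ and given $X$, respectively. Consider the linear map
$$
A(\vartheta,y)=\big(y_{j(Y)}-y_{j(\tilde Y)},\ \ y_{j(Y)}-y_{j(\bar Y)}-\vartheta'(Z-\bar Z)\big).
$$
At our values of $\vartheta$ and $y$, the triangle inequality gives $\|A(\vartheta,y)\|_*\le C\varepsilon$.

For a vector in the kernel of $A$, $y_{j(Y)}$ is a function of $R$ and $y_{j(Y)}-\vartheta'Z$ is a function of $X$. By (A2), $\vartheta=0$ and all $y_j$ are equal. So $A$ is injective on the finite-dimensional subspace where one fixed coordinate $y_{j_0}$ is zero.

Take $b=y_{j_0}$ and subtract it from every $y_j$, which leaves $A(\vartheta,y)$ unchanged. Compactness of the unit sphere, together with $\|t\chi\|_*\ge\min(1,t)\|\chi\|_*$ for $t\ge0$, gives
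$$
\min\big(1,\ |\vartheta|+\max_j|y_j-b|\big)\le C\varepsilon.
$$
The triangle inequality now bounds $h-b$, and then $a+b$. The proof without truncation is identical. ∎

*Proof of Theorem 3.1.* By (4) and Lemmas A.2 and A.3, there is a random constant $b$ with
$$
|\hat\theta-\theta_0|+\|\hat g-b-g_0\|_*+\|[0,0,\hat\phi+b-\phi_0]\|_*=O_p(\epsilon_n). \tag{6}
$$
With probability tending to one, every median of $\hat g(X)$ is within $\|g_0\|_\infty+1$ of $b$. The clipping interval then contains the range of $b+g_0$. The clipped function therefore differs from $b+g_0$ by at most $\min(2\bar M,|\hat g-b-g_0|)$, whose norm is $O_p(\epsilon_n)$. Centring this difference gives $\check g-g_0$ and does not increase the norm. Condition (C2) converts the bound to Lebesgue measure. ∎

*Proof of Theorem 3.3.* By the untruncated Lemma A.3, a Cauchy sequence $[0,h_i,a_i]$ with $Ph_i=0$ has Cauchy components. The nuisance directions therefore form a closed subspace. Projecting $[\mathbf e_k,0,0]$ onto it gives $h_k^*$ and $a_k^*$. Uniqueness follows from (A2). So does nonsingularity, because $\vartheta'I\vartheta=0$ forces $\sum_k\vartheta_k\zeta_k^*=0$.

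Now let $\rho>0$, so that $\rho\ge c$ by continuity. Then $a_k^*$ is Lebesgue integrable. As $f$ is bounded, so is $E(|a_k^*(U)|+|a_k^*(V)|\mid X)$. The orthogonality relation $E(\mathbf 1'J\zeta_k^*\mid X)=0$ then shows that $h_k^*$ is bounded.

Put $G=Jf$ and $y=\mathbf e_k'Z-h_k^*(X)$. Orthogonality to all $[0,0,a]$ says that, for almost every $t$,
$$
a_k^*(t)=\frac{E\int\{(G_{11}+G_{12})y-G_{12}a_k^*(v)\}\,dv+E\int\{(G_{21}+G_{22})y-G_{21}a_k^*(u)\}\,du}{E\int G_{11}\,dv+E\int G_{22}\,du}.
$$
Here $E$ averages over $(Z,X)$, and the $dv$ and $du$ integrals run over the sections $u=t$ and $v=t$ of the triangle. The denominator is at least $c\rho(t)$ and the numerator is bounded, so $a_k^*$ is bounded. The integrands are then bounded and Lipschitz in $t$, and the limits of integration are Lipschitz. Hence the ratio is Lipschitz. ∎

**Lemma A.4.** *Fix $c_0>0$. Suppose that $L(\eta_\tau)>0$, and that either $\eta_{\tau2}-\eta_{\tau1}\ge c_0$ or $\zeta_1=\zeta_2$. Then*
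$$
|\zeta'\{\nabla\ell(\eta_\tau)-Q-H\Delta_\tau\}|\le C|\zeta|(|\Delta_\tau|^2+\kappa_\tau). \tag{7}
$$
*Let $\hat\tau$ be as in Lemma A.2, and let $\zeta=\zeta_n(W)$ be nonrandom and uniformly bounded. If one of the two alternatives holds at all observations with probability tending to one, then*
$$
S(\zeta)=\mathbb P_n\zeta'Q-\langle\zeta,\hat\Delta\rangle+O_p(\epsilon_n^2). \tag{8}
$$

*Proof of Lemma A.4.* If $|\Delta_\tau|$ is below a small constant, (7) follows from Taylor's formula and (4). Otherwise it suffices to prove $|\zeta'\nabla\ell|\le C|\zeta|(1-\ell)$, since $-\ell(\eta_\tau)\le C+\kappa_\tau$ by (5).

The function $\Gamma=\log F$ is negative, and its first two derivatives are bounded. For the three outcomes, $\ell$ equals
$$
\Gamma(\eta_1),\qquad -e^{\eta_1}+\Gamma\{\log(e^{\eta_2}-e^{\eta_1})\},\qquad -e^{\eta_2}. \tag{9}
$$
The exponential terms outside $\Gamma$ are at most $-\ell$ in absolute value. Under either alternative, the derivative of $\log(e^{\eta_2}-e^{\eta_1})$ in direction $\zeta$ is $O(|\zeta|)$. This proves (7).

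For (8), average (7) and apply Lemma A.2. Then use Lemma A.1 to replace $\mathbb P_n\zeta'H\hat\Delta$ by $P\zeta'H\hat\Delta=-\langle\zeta,\hat\Delta\rangle$. ∎

*Proof of Theorem 3.4.* Move the constant $b$ in (6) from $\hat g$ to $\hat\phi$. This leaves $\hat\eta$ unchanged, and $\hat\phi$ still maximizes over $\mathcal M_n$ with the other components fixed. Note that $\epsilon_n^2=o(n^{-1/2})$ and $q_n\epsilon_n^2\le n\epsilon_n^4\to0$.

*Step 1: the fitted spline.* By (6), for each fixed $x>0$ the set $\{|\hat\phi-\phi_0|>x\}$ has Lebesgue measure $o_p(1/q_n)$. By monotonicity, $\hat\phi\to\phi_0$ in probability, uniformly on compact subsets of $(t_0,t_1)$. Thus, with probability tending to one,
$$
\hat\phi(v)-\hat\phi(u)\ge\hat\phi(u+2d_0/3)-\hat\phi(u+d_0/3)\ge c_0
$$
throughout the triangle, and Lemma A.4 applies.

Also, with probability tending to one, $|\hat\phi|\le\|\phi_0\|_\infty+1$ on at least half of every knot interval. Lagrange interpolation at $m$ well-separated points of each such set gives $\|\hat\phi\|_\infty\le C$.

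By (8), Chebyshev's inequality and the Cauchy–Schwarz inequality, nonrandom uniformly bounded directions satisfy
$$
\sqrt n\,\epsilon_n\|\zeta_n\|\to0\quad\Longrightarrow\quad S(\zeta_n)=o_p(n^{-1/2}). \tag{10}
$$

*Step 2: orthogonality.* Let $\vartheta=\hat\theta-\theta_0$, and let $\bar h,\bar a$ be $\hat g-g_0$ and $\hat\phi-\phi_0$ clipped to $[-1,1]$. Then
$$
|\hat\Delta-[\vartheta,\bar h,\bar a]|\le C\{|\vartheta|^2+\bar h(X)^2+\bar a(U)^2+\bar a(V)^2\}.
$$
If no clipping occurs, this follows from (4). If it does, the left side is bounded and the sum in braces is at least one. By (6), the right side has integral $O_p(\epsilon_n^2)$. Since $\langle\zeta_k^*,[\vartheta,\bar h,\bar a]\rangle=(I\vartheta)_k$, equation (8) gives
$$
S(\zeta_k^*)=\mathbb P_n\ell_k^*-(I\vartheta)_k+o_p(n^{-1/2}). \tag{11}
$$

*Step 3: the spline score.* The spline $a_n=\sum_ja_k^*(t_j^*)B_j$ is uniformly within $O(1/q_n)$ of the Lipschitz function $a_k^*$. Take $0<c<\min\phi_0'$. Approximate $\phi_0(t)-ct$ from $\mathcal M_n$ to within $O(q_n^{-\mu})$, and add $ct$ back to obtain $\bar\phi_n$.

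Successive coefficients of $\bar\phi_n$ increase by at least $c(t_{j+1}^*-t_j^*)$. Hence $\bar\phi_n\pm c'a_n\in\mathcal M_n$ for a fixed $c'>0$. The likelihood cannot increase from $\hat\phi$ towards either point, so
$$
c'|S([0,0,a_n])|\le S(\chi),\qquad \chi=[0,0,\hat\phi-\bar\phi_n].
$$
By Step 1 and (6), $\chi$ is bounded with probability tending to one and $\|\chi\|=O_p(\epsilon_n)$. By (7) and Lemmas A.1 and A.2,
$$
S(\chi)\le\mathbb P_n\chi'Q+C\,\mathbb P_n(|\chi|^2+|\hat\Delta|^2+\kappa_{\hat\tau})=O_p(\epsilon_n^2).
$$
Together with (10), this gives $S([0,0,a_k^*])=o_p(n^{-1/2})$.

*Step 4: conclusion.* With probability tending to one, $\hat\theta$ is interior to $\Theta$, so $S([\mathbf e_k,0,0])=0$. Hence $S(\zeta_k^*)=-S_g(h_k^*)+o_p(n^{-1/2})$, and (11) becomes (3).

By (10), (E) implies $S_g(h^*)=o_p(n^{-1/2})$. The converse holds with $h_n=h^*$. The central limit theorem completes the proof. ∎

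*Proof of Corollary 3.1.* In Lemma A.1, the number of affine coefficients becomes $p+q_n+d_n$. Nothing else changes. At a maximizer, $S_g(h)=0$ for all $h\in\mathcal L_n$, which supplies the second part of (E). ∎

*Proof of Theorem 3.2.* Let $X$, $\xi$ and $(U,V)$ be independent and uniform on $[0,1]$, $[-1,1]$ and $\{1\le u,\ u+1\le v\le4\}$, respectively. Take $\theta_0=0$ and $\phi_0(t)=t$ on $[1,4]$. Given signs $\omega_{jk}$ and $\sigma_j$, let $\Psi_j(x)=\omega_{jk}\sin(2\pi2^jx)$ on the $k$th dyadic interval of length $2^{-j}$, and set
$$
g_0=\sum_{j\ge1}j^{-2}2^{-j}\Psi_j,\qquad Z=\xi+\sum_{j\ge1}\sigma_jj^{-2}\Psi_j(X).
$$
The function $g_0$ has mean zero, supremum norm below $1$ and Lipschitz constant below $11$. The pair $(Z,X)$ has density $1/2$ on its support, and $EZ=0$. Thus (C2)–(C7) and (A2) hold for every choice of signs, and $I>0$ by Theorem 3.3.

Draw all signs independently and fairly. By dominated convergence, an $O_p$ bound that holds for each choice of signs also holds under this mixture. It therefore suffices to show that $\sqrt n\hat\theta$ is not bounded in probability under the mixture.

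Since $\phi_0\in\mathcal M_n$, we may drop $q_n^{-\mu}$ from $\epsilon_n$ in the lemmas. Fix $\nu'$ with $\max(1/3,\nu)<\nu'<1/2$. Choose $j=j(n)$ with $N=2^j\asymp n^{\nu'}$, and put $\alpha=j^{-2}2^{-j}$. Then
$$
n\epsilon_n^2=o(N),\qquad\epsilon_n^2=o(n^{-1/2}),\qquad\alpha=o(\epsilon_n),\qquad\sqrt n\,j^{-2}\alpha\to\infty. \tag{12}
$$

*Step 1: reduction to a score at zero.* Let $\tilde\tau$ maximize $l_n$ to within $1$ subject to $\theta=0$, chosen using only the data other than $Z$. Lemmas A.2 and A.4 apply to it. Write $\tilde S,\tilde\Delta$ for the corresponding quantities, and put $A_n=\tilde S(Z\mathbf 1)$.

Both $\hat\tau$ and $\tilde\tau$ have log likelihood at least $l_n(0,0,\phi_0)-1\ge-Cn$. Fix either fitted pair $(g,\phi)$. By (9), the first two derivatives of $l_n$ in $\theta$ are then bounded by $Cn$ on $\Theta$. Moving $\tilde\tau$ to $\theta=cA_n$, with $c$ small, shows that
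$$
l_n(\hat\tau)\ge l_n(\tilde\tau)+c'nA_n^2-1.
$$
If $|\hat\theta|\le1/2$, then $l_n(2\hat\theta,\hat g,\hat\phi)\le l_n(\hat\tau)+1$. The second difference at $0,\hat\theta,2\hat\theta$ then gives
$$
l_n(\tilde\tau)\ge l_n(0,\hat g,\hat\phi)-1\ge l_n(\hat\tau)-Cn\hat\theta^2-2.
$$
Consequently
$$
A_n^2\le C(\hat\theta^2+1/n). \tag{13}
$$
This also holds when $|\hat\theta|>1/2$, because $A_n$ is bounded.

*Step 2: the fit misses level $j$.* Use a superscript $\circ$ for quantities defined with $g_0-\alpha\Psi_j$ in place of $g_0$. Taylor's formula gives
$$
J=J^\circ+O(\alpha),\qquad
\tilde\Delta=\tilde\Delta^\circ-\alpha\Psi_j\mathbf 1+O(\alpha|\tilde\Delta^\circ|+\alpha^2).
$$
Hence $\|\tilde\Delta^\circ\|=O_p(\epsilon_n)$. By (8) and (12),
$$
\tilde S(\Psi_j\mathbf 1)=\alpha\langle\Psi_j\mathbf 1,\Psi_j\mathbf 1\rangle-\langle\Psi_j\mathbf 1,\tilde\Delta^\circ\rangle^\circ+o_p(\alpha). \tag{14}
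$$
The first term is at least $c\alpha$. Splitting over dyadic intervals writes the second inner product as $\sum_k\omega_{jk}w_k$. The $w_k$ depend only on the data other than $Z$ and on the signs at other levels. By the Cauchy–Schwarz inequality, $\sum_kw_k^2\le C\|\tilde\Delta^\circ\|^2/N$.

If the data are generated from $g_0-\alpha\Psi_j$, the signs $(\omega_{jk})_k$ are independent of $(w_k)_k$. Hoeffding's inequality then bounds the probability of
$$
\Omega_t=\Big\{\Big|\sum_k\omega_{jk}w_k\Big|>t\Big(\sum_kw_k^2\Big)^{1/2}\Big\}
$$
by $2e^{-t^2/2}$. By (2), the likelihood ratio of the actual joint law of signs and data to this one has second moment at most $(1+C\alpha^2)^n$. Under the actual law, the Cauchy–Schwarz inequality therefore gives
$$
\Pr(\Omega_t)^2\le2\exp(Cn\alpha^2-t^2/2).
$$
This tends to zero when $t$ is a large multiple of $\sqrt n\,\alpha$. Thus
$$
\sum_k\omega_{jk}w_k=O_p\big(\alpha\epsilon_n\sqrt{n/N}\big)=o_p(\alpha).
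$$
By (14), $\tilde S(\Psi_j\mathbf 1)\ge c\alpha$ with probability tending to one.

*Step 3: conclusion.* The fit $\tilde\tau$ and the data used to compute it do not involve $\sigma_j$. So $A_n$ equals $\sigma_jj^{-2}\tilde S(\Psi_j\mathbf 1)$ plus a term free of $\sigma_j$. For at least one of the two values of $\sigma_j$,
$$
|A_n|\ge j^{-2}|\tilde S(\Psi_j\mathbf 1)|.
$$
By (12) and (13), with probability at least $1/2-o(1)$ we have $\sqrt n|\hat\theta|\ge c\sqrt n\,j^{-2}\alpha$, and this bound tends to infinity. ∎
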